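# One Backup Short: Budget-Aware Outage Minimization for Service Function Chains in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li et al. place backups of Virtualized Network Functions (VNFs) in a Mobile Edge Computing (MEC) network to maximize a logarithmic reliability gain under a budget. A nearly optimal gain can still leave the probability of an outage exponentially larger than necessary. We ask how well that probability itself can be approximated in their model, which has one resource, linear prices, independent failures, and no restriction on backup locations. We show that every backup plan that is feasible, even fractionally, can be deployed after deleting at most one backup of each VNF type, without violating any capacity or the budget. Let $q$ be the smallest failure probability of an instance. We obtain a $(1+\epsilon)/q$-approximation for the probability that some user is disrupted, and a $(2+\epsilon)/q$-approximation for the largest outage probability of a user. The latter ratio improves to $1/q$ when each request has a single VNF. The algorithms are deterministic and polynomial in the input size, the backup limit and $1/\epsilon$. Unless P = NP, the three ratios are optimal up to a factor $O(\log^\delta(1/q))$ for any fixed $\delta>0$ as $q\to0$, up to a factor $2+\epsilon$, and exactly, respectively.

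**Index Terms**—Mobile edge computing, service function chain, VNF backup, outage probability, configuration linear program, approximation algorithms

## 1 Introduction

A Service Function Chain (SFC) works only if each of its VNFs has a working instance, so providers spend spare cloudlet capacity on backups. Li et al. [1] measure the benefit by the total increase in the logarithms of the users' reliabilities. They approximate this gain within $(1-\epsilon)/2$, while allowing a bounded violation of the budget.

Service agreements, however, are written in terms of outage: 99.9% and 99.999% are very different promises. Consider one VNF with failure probability $q$ and room for $K$ backups. A single backup collects at least a fraction $1-q$ of the optimal gain, yet its outage probability is $q^{-(K-1)}$ times the optimum. A guarantee on the gain therefore says little about the outage.

This raises three questions. Can the outage be approximated within a ratio that depends neither on $K$ nor on the size of the network? How many backups must a VNF give up because packing them is hard? Can the budget be respected exactly? The difficulty is that each backup a VNF loses multiplies its failure probability. Rounding losses must be spread over different VNFs, and bounding their total is not enough.

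The new ingredient of this paper is a rounding theorem for the configuration linear program (LP) that loses **at most one item of each type**. It holds for any number of types, capacities and unit prices, and it does not increase the cost.

Our contributions are as follows. We prove the rounding theorem, and combine it with a planning step to obtain the ratios in Table 1. We prove the lower bounds in the same table. We also show that the freedom to choose backup locations is essential: without it, no polynomial algorithm has a better worst-user ratio than deploying no backups, unless P = NP.

**TABLE 1. Ratios in the model of Section 3. The lower bounds assume P ≠ NP.**

| Objective | Achieved | Not achievable |
|---|---|---|
| Network outage | $(1+\epsilon)/q$ | $1/(q\log_2^\delta(1/q))$, with $q\le1/2$ in the input and $\delta\in(0,1)$ fixed |
| Worst-user outage | $(2+\epsilon)/q$ | any ratio below $1/q$ |
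| Worst-user outage, one VNF per request | $1/q$ | any ratio below $1/q$ |

Section 2 reviews related work, and Section 3 defines the problems. Section 4 proves the lower bounds. Section 5 gives the rounding algorithm, and Section 6 the approximation algorithms. Section 7 evaluates the guarantees, and Section 8 concludes.

## 2 Related Work

Backup placement has been studied with the aims of increasing reliability [1], [2] and of meeting reliability demands with little resource [3]. Chern [4] proved that redundancy allocation in a series system is NP-hard. Without a budget, maximizing the gain of [1] is a multiple knapsack problem. Chekuri and Khanna [5] and Jansen [6] gave approximation schemes for that problem, and Fairstein et al. [7] added side constraints. These schemes also approximate the network outage when $q$ and $K$ are both constants. In general, however, they would need accuracy of order $q^K$, and their running time is exponential in its inverse. The exact algorithms of Goemans and Rothvoss [8] and Jansen et al. [9] take time at least exponential in the number of item sizes.

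The closest work concerns rounding the configuration LP of Gilmore and Gomory [10]. For identical bins, Karmarkar and Karp [11] use a squared-logarithmic number of extra bins, and Hoberg and Rothvoss [12] a logarithmic number. A recent preprint [13] shows that no constant number of extra bins suffices. The rounding of Shmoys and Tardos [14] handles costs and unequal bins, and becomes feasible after one item per bin is deleted. All these guarantees allow many of the excess items to have the same type. The method of Beck and Fiala [15] does bound the loss of each type, but by a quantity proportional to the number of items in a bin. We know of no earlier constant bound on the loss per type.

We borrow several ideas. Repeatedly passing to a basic LP solution with fewer constraints follows [11], [15]. Reserving room for small items inside a configuration resembles the windows of Epstein and Levin [16]. Our measure of unusable room is a quantitative form of Brown's criterion for complete sequences [17]. Section 6 uses Blackwell's approachability argument [18] and the sorted rounding of [14].

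## 3 Preliminary

### 3.1 System Model

Each cloudlet $v\in V$ has an integer residual capacity $C(v)\ge0$ and a rational unit price $\sigma_v\ge0$. The budget is $B\ge0$. There are $d$ VNF types, with positive integer demands $c_1\ge\dots\ge c_d$. An instance of type $i$ fails with rational probability $q_i\in(0,1)$, independently of all other instances. Let $q=\min_iq_i$.

The chain $SC_j$ of user $j\in U$ is a nonempty set of *positions*, and the chains partition the set $I$ of all positions. Position $e$ has a type $i(e)$ and an already deployed primary instance. Let $I_i$ be the set of positions of type $i$. We discard unused types and put $\nu=\min_i|I_i|\ge1$.

A *plan* is a vector $y\in\{0,\dots,K\}^I$ of backup counts. It is *feasible* if its backups can be assigned to cloudlets so that the loads $L_v$ satisfy
$$L_v\le C(v)\quad(v\in V),\qquad \sum_{v\in V}\sigma_vL_v\le B.$$
As in the integer program of [1], any backup may use any cloudlet, and backups of one position may share a cloudlet. We do not assume that every VNF fits in every cloudlet. Numbers are encoded in binary, except that running times may be polynomial in $K$, as in [1].

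For $x\in\mathbb R^I$, let $\bar x_i=\sum_{e\in I_i}x_e$. For $p\in\mathbb R^d$, let $p_{\le k}=p_1+\dots+p_k$. A superscript $+$ denotes the coordinatewise positive part.

### 3.2 Outage Probabilities

Define
$$\ell_e(k)=-\ln\bigl(1-q_{i(e)}^{k+1}\bigr),\qquad D_j(y)=\sum_{e\in SC_j}\ell_e(y_e),\qquad D(y)=\sum_{j\in U}D_j(y).$$
User $j$ is disrupted with probability $F_j(y)=1-\exp(-D_j(y))$. Some user is disrupted with probability $F(y)=1-\exp(-D(y))$. The gain of [1] equals $(D(0)-D(y))/\ln2$, so it has the same optimal plans as $D$ and $F$.

The series $\ell_e(k)=\sum_{r\ge1}q_{i(e)}^{r(k+1)}/r$ shows that $\ell_e$ is positive, decreasing and convex.

For a plan $y$, obtain $y^-$ as follows. For each type $i$ with $\bar y_i\ge1$, delete one backup from a position of $I_i$ with the largest count.

**Lemma 1.** *For every plan $y$ and user $j$:*

*(a) $F_j(y^-)\le F_j(y)/q$ and $F(y^-)\le F(y)/q$.*

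*(b) $D(y^-)\le\bigl(1+\frac1{q\nu}\bigr)D(y)$.*

*Proof.* (a) Let $b_e$ be the probability that all instances of position $e$ fail under $y^-$. Under $y$, this probability is at least $qb_e$. Consider $\phi(t)=1-\prod_e(1-tb_e)$, with the product over $SC_j$ or over $I$. The product has a nonnegative second derivative on $[0,1]$, so $\phi$ is concave there. Since $\phi(0)=0$, the outage under $y$ is at least $\phi(q)\ge q\phi(1)$.

(b) Suppose that position $e$ of type $i$ drops from $k\ge1$ backups to $k-1$. Then
$$\ell_e(k-1)-\ell_e(k)=\ln\Bigl(1+\frac{(1-q_i)q_i^k}{1-q_i^k}\Bigr)\le q_i^k\le\frac{\ell_e(k)}q .$$
By the choice of $e$, the term $\ell_e(k)$ is at most a fraction $1/\nu$ of the contribution of type $i$ to $D(y)$. Summing over the types proves the claim. □

We also use the following consequence of concavity, which turns ratios for $D$ and $D_j$ into ratios for $F$ and $F_j$:
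$$1-\exp(-\alpha t)\le\alpha\bigl(1-\exp(-t)\bigr)\qquad(\alpha\ge1,\ t\ge0).\tag{1}$$

### 3.3 Problem Definition

The *network outage problem* asks for a feasible plan, together with its assignment to cloudlets, that minimizes $F(y)$. The *worst-user outage problem* minimizes $\max_jF_j(y)$ instead.

## 4 Hardness of the Problems

All instances in this section have one VNF per request, a common failure probability $q$, and a budget large enough to be irrelevant.

**Theorem 1.** *Assume P ≠ NP, and fix $K\ge1$.*

*(a) For every fixed rational $q\in(0,1)$, no polynomial algorithm for the worst-user outage problem has a ratio below $1/q$.*

*(b) For every fixed $\delta\in(0,1)$, with $q\le1/2$ part of the input, no polynomial algorithm for the network outage problem has ratio $1/(q\log_2^\delta(1/q))$.*

*Proof.* In the NP-hard 3-Partition problem [19], we are given $d=3m$ integers $c_i\in(W/4,W/2)$ with sum $mW$. The question is whether they split into $m$ groups of sum $W$. For each $c_i$, create one type of demand $c_i$, one user requesting it, and $K-1$ cloudlets of capacity $c_i$. Add $m$ cloudlets of capacity $W$.

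Call the plan with $K$ backups everywhere the *full plan*. It is feasible if the partition exists. Conversely, its total demand equals the total capacity, so any assignment of it fills every cloudlet. A cloudlet of capacity $c_i<W/2$ then holds exactly one backup, of demand $c_i$. The remaining backups give the required partition.

The full plan has worst-user outage $q^{K+1}$ and network outage at most $dq^{K+1}$. In every other plan, both are at least $q^K$. An algorithm as in (a) must therefore return the full plan whenever it is feasible, which decides the instance.

For (b), take $\log_2(1/q)=(d+1)^{\lceil1/\delta\rceil}$, so that $q$ has polynomial length. The stated ratio is then below $1/(dq)$, and the same argument applies. □

Deploying no backups has ratio at most $q^{-K}$ on instances of this kind. With location restrictions, that cannot be improved.

**Theorem 2.** *Suppose that each type may be restricted to a given subset of the cloudlets. For every fixed $q$ and $K\ge1$, no polynomial algorithm for the worst-user outage problem then has a ratio below $q^{-K}$, unless P = NP.*

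*Proof.* Take a graph with $m\ge1$ edges and independence number $\alpha$, and an integer $h\ge1$. Each vertex is a cloudlet of capacity $Km$. Each edge is a type of demand 1, restricted to its two endpoints. Add $h$ unrestricted *large* types of demand $Km$. Each type has one user.

If $hK\le\alpha$, the full plan is feasible. Put the large backups on an independent set, and the backups of each edge on an endpoint outside that set. A ratio below $q^{-K}$ then forces at least one backup of every type. The cloudlets that receive large backups are full, so they form an independent set of size at least $h$.

Trying all $h$ up to the number of vertices yields an independent set of size at least $\max\{1,\lfloor\alpha/K\rfloor\}\ge\alpha/(2K)$. Approximating the independence number within any constant is NP-hard [20]. □

## 5 Algorithm for Deploying a Fractional Placement

### 5.1 LP Formulation

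A *configuration* of cloudlet $v$ is a vector $a\in\mathbb Z_{\ge0}^d$ with $c\cdot a\le C(v)$. A *fractional placement* gives each cloudlet an explicitly listed probability distribution on its configurations, such that
$$\sum_{v\in V}\sigma_v\,\mathbb E_v[c\cdot a]\le B.$$
Its *supply* is $p=\sum_v\mathbb E_v[a]$.

In this section we are given a fractional placement and a vector $n\in\mathbb Z_{\ge0}^d$ with
$$n_{\le k}\le p_{\le k}+1\qquad(1\le k\le d).\tag{2}$$
The goal is to deploy $(n_i-1)^+$ backups of each type $i$. Condition (2) holds in particular when $n\le p$. Its extra unit will be needed in Section 6.

### 5.2 Rounding Algorithm

We first adjust the supply, using Lemma 2 below. Types with $n_i=0$ get supply zero and are removed; if no type remains, we are done. After renumbering, the remaining types get the supplies
$$m_1=n_1-1,\qquad m_i=n_i-1/c_i\quad(i\ge2).\tag{3}$$

We then process the types from the smallest demand to the largest. At *level* $k$, types $1,\dots,k$ are still counted individually. For these types, $t_i$ denotes $n_i-1$ minus the number of backups of type $i$ already deployed. The backups of the other types that remain to be deployed form a multiset $P$, the *pool*.

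A *closed* cloudlet has its final contents. An *open* cloudlet $v$ has a distribution on *patterns* $(a_1,\dots,a_k;\rho)$ of nonnegative integers, each with load $\sum_{i\le k}c_ia_i+\rho\le C(v)$. The coordinate $\rho$ is *room* for the pool. Let $R$ be the total expected room of the open cloudlets.

If the demands in $P$ are $s_1\le s_2\le\cdots$, define
$$\operatorname{vol}(P)=\sum_rs_r,\qquad \operatorname{gap}(P)=\max_r\Bigl(s_r-1-\sum_{r'<r}s_{r'}\Bigr).$$
Both are zero for the empty pool, and both are always nonnegative. The algorithm uses three operations.

**Close.** This applies to a cloudlet with a single pattern $(a;\rho)$. Deploy $a_i$ backups of each individually counted type there. Then scan $P$ from the largest demand to the smallest, moving each backup into the room $\rho$ if it still fits.

**Merge($k$).** In every pattern, add $c_ka_k$ to $\rho$ and delete the coordinate $a_k$. Add $t_k$ backups of type $k$ to $P$.

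**Shrink.** This takes a list of $k$ coordinates. Reweight the current patterns to minimize the expected cost, while keeping the total expectation of each listed coordinate unchanged. If $A$ is the set of open cloudlets, this LP has $|A|+k$ equations. A basic optimal solution therefore leaves at most $k$ cloudlets with more than one pattern. Close cloudlets with a single pattern as long as more than $k$ cloudlets are open.

**Algorithm 1. Deployment With One Backup Short**

**Input:** A fractional placement and a vector $n$ satisfying (2).
**Output:** A deployment of $(n_i-1)^+$ backups of each type $i$.

1. Adjust the supply to (3). Start with all cloudlets open, all rooms zero and $P=\emptyset$. Apply Shrink to $a_1,\dots,a_d$.
2. For $k=d,d-1,\dots,2$:
   - (A) If $\operatorname{vol}(P)+\operatorname{gap}(P)\ge c_k-1$, apply Merge($k$), and then apply Shrink to $a_1,\dots,a_{k-1},\rho$.
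   - (B) Otherwise, set every room to zero, apply Shrink to $a_1,\dots,a_k$, and then apply Merge($k$).
3. Let $u,v$ be the open cloudlets, with $\sigma_u\le\sigma_v$. If there are fewer than two, add dummies of capacity and price zero. Put
$$a^*=\min\{t_1,\lfloor C(u)/c_1\rfloor\},\qquad \rho^*=\min\{R,\ C(u)-c_1a^*\}.$$
Close $u$ with the pattern $(a^*;\rho^*)$, and then $v$ with the pattern $(t_1-a^*;R-\rho^*)$.

### 5.3 Algorithm Analysis

**Lemma 2.** *Let $p$ be the supply of a fractional placement, and let $m\ge0$ be rational with $m_{\le k}\le p_{\le k}$ for all $k$. A fractional placement with supply exactly $m$ can be computed in polynomial time.*

*Proof.* Draw $\omega$ uniformly from $[0,1)$, independently of the configurations. Replace every backup of type $i$ by one of the type $i'$ satisfying
$$m_{\le i'-1}\le p_{\le i-1}+\omega p_i<m_{\le i'},$$
and delete it if there is no such type. Since $m_{\le i'}>p_{\le i-1}\ge m_{\le i-1}$, we have $i'\ge i$. Hence no load increases.

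Type $i$ contributes to the new supply of type $i'$ the length of $[p_{\le i-1},p_{\le i})\cap[m_{\le i'-1},m_{\le i'})$. Over all $i$, these lengths sum to $m_{i'}$. The replacement rule changes at no more than $d$ values of $\omega$, so the new distributions can be listed explicitly. □

By (2), the supplies (3), with zeros for the removed types, satisfy the hypothesis of Lemma 2.

**Lemma 3.** *(a) Filling an integer room $\rho$ either empties $P$ or leaves at most $\operatorname{gap}(P)$ of the room unused, where the gap is taken before the filling.*

*(b) Suppose that all demands in $P$ are at most $c_k$. Then $\operatorname{gap}(P)\le c_k-1$. If $P'$ is obtained by adding any number of backups of demand $c_k$, then*
$$\operatorname{gap}(P')\le\max\{\operatorname{gap}(P),\ c_k-1-\operatorname{vol}(P)\}.$$

*Proof.* (a) Let $r$ be the smallest index of a rejected backup. When it was rejected, at most $s_r-1$ units were free. All backups with smaller indices were accepted afterwards. Thus at most $s_r-1-\sum_{r'<r}s_{r'}$ units remain free.

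(b) The first claim follows from the definition. For the second, list the new backups last. The old terms of the maximum are unchanged, and each new term is at most $c_k-1-\operatorname{vol}(P)$. □

**Lemma 4.** *The following hold at level $k=d$ after Step 1, and at each lower level $k$ after the iteration that merges type $k+1$.*

*(i) All patterns and closed cloudlets respect the capacities. The cost of the closed cloudlets plus the expected cost of the open ones is at most $B$.*

*(ii) Over the open cloudlets, $\sum_v\mathbb E_v[a_1]=t_1$, and $\sum_v\mathbb E_v[a_i]=t_i+1-1/c_i$ for $2\le i\le k$.*

*(iii) At most $k+1$ cloudlets are open.*

*(iv) $R$ is an integer, and $R\ge\operatorname{vol}(P)+\operatorname{gap}(P)$.*

*Proof.* No operation increases the load of a pattern, and a closed cloudlet uses at most the load of its pattern. Reweighting does not increase the cost, since the old weights are feasible for the LP. This proves (i).

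Property (ii) holds initially by (3). Reweighting preserves it, and Close subtracts $a_i$ from both sides. The left sides are nonnegative, so each integer $t_i$ exceeds $-1$. Thus $t_i\ge0$ throughout, and Close never deploys a backup that does not exist.

Property (iii) follows from the definition of Shrink. It implies that each iteration of Step 2 closes at most one cloudlet.

Property (iv) holds after Step 1, where $R=0$ and $P=\emptyset$. Assume that it holds at level $k\ge2$, with pool $P$. By (ii), Merge($k$) adds $c_kt_k$ to the volume of the pool, and adds the integer
$$c_kt_k+c_k-1\tag{4}$$
to the total room. Close subtracts an integer from the total room, so that total remains an integer. Let $P'$ and $R'$ be the pool and the total room just after the merge.

*Case (A).* Here $c_k-1-\operatorname{vol}(P)\le\operatorname{gap}(P)$, so Lemma 3(b) gives $\operatorname{gap}(P')\le\operatorname{gap}(P)$. By (iv) and (4),
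$$R'\ge\operatorname{vol}(P')+\operatorname{gap}(P')+c_k-1.$$
If no cloudlet is closed, this proves (iv). Otherwise, let $P''$ and $R''$ be the values after the closing. If $P''$ is empty, (iv) says only that $R''\ge0$. If it is not empty, at most $\operatorname{gap}(P')$ room was wasted, by Lemma 3(a). Therefore
$$R''\ge\operatorname{vol}(P'')+c_k-1\ge\operatorname{vol}(P'')+\operatorname{gap}(P'').$$

*Case (B).* All rooms are zero during Shrink, so the pool does not change. Let $t_k$ have its value at the time of the merge. Then $R'=c_kt_k+c_k-1$ and $\operatorname{vol}(P')=\operatorname{vol}(P)+c_kt_k$. In this case Lemma 3(b) gives $\operatorname{gap}(P')\le c_k-1-\operatorname{vol}(P)$. Adding the last two relations yields $\operatorname{vol}(P')+\operatorname{gap}(P')\le R'$. □

**Theorem 3.** *Given a fractional placement with supply $p$ and a vector $n\in\mathbb Z^d_{\ge0}$ satisfying (2), Algorithm 1 deploys $(n_i-1)^+$ backups of every type $i$ within all capacities and the budget. It runs in time polynomial in the length of its input.*

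*Proof.* By Lemma 4, at most two cloudlets are open in Step 3. Their expected loads satisfy $L_u+L_v=c_1t_1+R$. We have $\mathbb E_u[a_1]\le a^*$ and $\mathbb E_u[\rho]\le R$, so
$$L_u\le\min\{c_1a^*+R,\ C(u)\}=c_1a^*+\rho^*.$$
The two final patterns keep the total load, and can only move load from $v$ to the cloudlet $u$, whose price is no higher. Both capacities and the budget are therefore respected.

These patterns deploy the remaining $t_1$ backups of type 1. After $u$ is closed, the pool is either empty or has volume at most
$$\operatorname{vol}(P)-\rho^*+\operatorname{gap}(P)\le R-\rho^*.$$
Hence $v$ takes all of it.

The algorithm solves at most $d$ LPs, and the number of patterns never grows after the supply adjustment. By (ii) and (iv), all LP data have polynomial length. The pool can be stored and scanned by multiplicities. □

Taking identical cloudlets with price zero, and raising $n_1$ by one, gives a statement about cutting stock.

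**Corollary 1.** *If the Gilmore–Gomory LP for positive demands $n_1,\dots,n_d$ has value $\Lambda$, then $\lceil\Lambda\rceil$ rolls suffice to cut all $n_1$ pieces of the greatest length and $n_i-1$ pieces of each other length.*

The integrality gap is thus at most one piece per length, although by [13] it is unbounded when counted in rolls.

## 6 Approximation Algorithms for the Outage Problems

### 6.1 LP Formulation

We treat both problems together. The *groups* are the chains in the worst-user problem, and the single set $I$ in the network problem. In either case, an optimal plan minimizes $\max_J\sum_{e\in J}\ell_e(y_e)$, where $J$ ranges over the groups. Let $D^*$ be this minimum. Fix $\epsilon\in(0,1]$ and put $\epsilon'=\epsilon/10$.

We replace $\ell_e$ by a nonincreasing convex function $h_e$ on $[0,K]$. It is linear between consecutive integers, and has rational values satisfying
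$$\ell_e(k)/(1+\epsilon')\le h_e(k)\le\ell_e(k)\qquad(k=0,\dots,K).\tag{5}$$
To obtain it, approximate the values from below, take running minima, and then take the lower convex envelope. The last two steps preserve (5), because $\ell_e$ is decreasing and convex. Polynomially many bits suffice, because $\ell_e(k)\ge q^{K+1}$.

For a threshold $T$, let $\kappa_e$ be the least integer in $[0,K]$ with $h_e(\kappa_e)\le T$. Define
$$X(T)=\Bigl\{x\in\mathbb R^I:\ \kappa_e\le x_e\le K\ \text{ for all }e,\quad \sum_{e\in J}h_e(x_e)\le T\ \text{ for all groups }J\Bigr\}.$$
With one auxiliary variable per position, this polytope has an LP description of polynomial size. It contains every plan whose group sums of $h_e$ are at most $T$.

### 6.2 Approximation Algorithm

The algorithm finds a point of $X(T)$ that is almost covered by a fractional placement. It rounds that point to a plan $y$, which need not be feasible, and deploys $y^-$.

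**Algorithm 2. Outage Minimization Under the Budget**

**Input:** An instance of either problem, and $\epsilon\in(0,1]$.
**Output:** A feasible plan and its assignment.

1. Put $\eta=\epsilon'/|I|$ and $T=\max_J\sum_{e\in J}h_e(K)$. Run the procedure of Lemma 5 on $X(T)$. While it rejects, multiply $T$ by $1+\epsilon'$ and repeat. Let $x$ and $p$ be the point and the supply finally returned.
2. Put $b_e=\lfloor x_e\rfloor$ and $\theta_e=(x_e-b_e-\eta)^+$. For the positions in $I'=\{e:\theta_e>0\}$, put $\beta_e=h_e(b_e)-h_e(b_e+1)$. For each group $J$, sort $J\cap I'$ by nonincreasing $\beta_e$.
3. Find a vertex $\xi\in[0,1]^{I'}$ that maximizes $\sum_e\beta_e\xi_e$ subject to
$$\sum_{e:\,i(e)\le k}\xi_e\le\Bigl\lceil\sum_{e:\,i(e)\le k}\theta_e\Bigr\rceil\quad(1\le k\le d),\tag{6}$$
$$\sum_{e\in H}\xi_e\ge\Bigl\lfloor\sum_{e\in H}\theta_e\Bigr\rfloor\quad\text{for each initial segment }H\text{ of a sorted group}.\tag{7}$$
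4. Put $y=b+\xi$, with $\xi=0$ outside $I'$. Deploy $y^-$ by running Algorithm 1 with $n=\bar y$.

### 6.3 Algorithm Analysis

**Lemma 5.** *Let $X\subseteq[0,K]^I$ be a polytope with an explicit LP description, and let $\eta\in(0,1]$. In time polynomial in the input and $1/\eta$, one can either reject, in which case $X$ contains no feasible plan, or return $x\in X$ and a fractional placement with supply $p$ such that*
$$\bar x_{\le k}\le p_{\le k}+\eta\qquad(1\le k\le d).$$

*Proof.* Reject if $X$ is empty. Let $M=K|I|$ and $\gamma=\eta/(2d)$. Let $Q$ be the set of supplies of fractional placements whose configurations each contain at most $M$ backups. Then $\bar y\in Q$ for every feasible plan $y$.

We first show how to find, for any rational $w\ge0$, a supply $p\in Q$ with
$$w\cdot p\ge\max_{p'\in Q}w\cdot p'-\gamma\|w\|_\infty.\tag{8}$$
If $w=0$, take the empty placement. Otherwise, put $\tau=\gamma\|w\|_\infty/(M|V|)$ and $w'_i=\lfloor w_i/\tau\rfloor$. These integers are at most $M|V|/\gamma$.

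For each number of backups up to $M$ and each attainable value of $w'\cdot a$, the standard knapsack dynamic program finds a vector $a$ of least load. Replacing a configuration by this representative preserves its $w'$-value and does not increase its load. An explicit LP over the representatives therefore maximizes $w'\cdot p$ on $Q$. Since $\|p'\|_1\le M|V|$ on $Q$, rounding the weights loses at most $\tau M|V|$. This proves (8).

Now let $S_0=0\in\mathbb R^d$. In round $r$, put $w=S_{r-1}^+$. Choose $x^r\in X$ minimizing $w\cdot\bar x^r$, and choose $p^r$ by (8). If $w\cdot(\bar x^r-p^r)>\gamma\|w\|_\infty$, reject. This is correct, because a feasible plan $y\in X$ would give
$$w\cdot\bar x^r\le w\cdot\bar y\le w\cdot p^r+\gamma\|w\|_\infty.$$

Otherwise, put $S_r=S_{r-1}+\bar x^r-p^r$. With $\Delta=M(|V|+1)$, we have
$$\|S_r^+\|_2^2\le\|w+\bar x^r-p^r\|_2^2\le\bigl(\|S_{r-1}^+\|_2+\gamma\bigr)^2+\Delta^2.$$
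By induction, $\|S_r^+\|_2\le\gamma r+\Delta\sqrt r$. After $\lceil\Delta^2/\gamma^2\rceil$ rounds, return the average $x$ of the points and the average of the fractional placements. They satisfy $\|(\bar x-p)^+\|_1\le2\gamma d=\eta$.

In each round we take basic solutions of LPs whose constraints have polynomial length, independently of $r$. All numbers therefore keep polynomial length. □

**Lemma 6.** *In Algorithm 2, $y$ is a plan and $n=\bar y$ satisfies (2). In the network problem, $D(y)\le(1+\epsilon)D^*$. In the worst-user problem, $D_j(y)\le(2+\epsilon)D^*$ for every $j$.*

*Proof.* By (5), the first threshold is at most $D^*$, and no threshold $T\ge D^*$ is rejected. The final threshold thus satisfies $T\le(1+\epsilon')D^*$.

The sets in (6) form a laminar family, and so do those in (7). The incidence matrix of a union of two laminar families is totally unimodular [21, Ch. 41]. The LP of Step 3 contains the point $\theta$. Hence $\xi$ exists, is integral, and satisfies $\sum_e\beta_e\xi_e\ge\sum_e\beta_e\theta_e$. Since $b_e<K$ on $I'$, the vector $y$ is a plan.

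To verify (2), put $x'=b+\theta$ and fix $k$. If no position of $I'$ has type at most $k$, then $\bar y_{\le k}\le\bar x_{\le k}\le p_{\le k}+\eta$. Otherwise, some such position has $x'_e=x_e-\eta$, and so $\bar x'_{\le k}\le\bar x_{\le k}-\eta\le p_{\le k}$. Then (6) gives $\bar y_{\le k}\le\lceil\bar x'_{\le k}\rceil\le p_{\le k}+1$.

On $[\kappa_e,K]$, the function $h_e$ takes values in $[0,T]$. Its slopes there have absolute value at most $T$, and $0\le\beta_e\le T$. Since $x'_e\ge\max\{\kappa_e,x_e-\eta\}$, every group satisfies
$$\sum_{e\in J}h_e(y_e)=\sum_{e\in J}h_e(x'_e)+\sum_{e\in J\cap I'}\beta_e(\theta_e-\xi_e)\le(1+\epsilon')T+\sum_{e\in J\cap I'}\beta_e(\theta_e-\xi_e).$$
For $J=I$, the last sum is nonpositive. For a chain, number the sorted positions of $J\cap I'$ as $1,\dots,s$, and put $\beta_{s+1}=0$. By (7), the last sum equals
$$\sum_{r=1}^s(\beta_r-\beta_{r+1})\sum_{e\le r}(\theta_e-\xi_e)\le\beta_1\le T.$$
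Using (5) and the bound on $T$, we obtain the ratios $(1+\epsilon')^3\le1+\epsilon$ and $(2+\epsilon')(1+\epsilon')^2\le2+\epsilon$. □

**Theorem 4.** *In the model of Section 3, given any plan $y$, one can in polynomial time either correctly report that $y$ is infeasible, or deploy $y^-$ within all capacities and the budget. In the second case, every user's outage probability is at most $1/q$ times its value under $y$.*

*Proof.* Apply Lemma 5 with $X=\{y\}$ and $\eta=1$. Unless it rejects, Theorem 3 applies with $n=\bar y$. Lemma 1(a) gives the last claim. □

**Theorem 5.** *In the model of Section 3, the following ratios are achieved deterministically, without violating any capacity or the budget, in time polynomial in the input size, $K$ and $1/\epsilon$:*

*(a) $(1+\epsilon)\min\bigl\{\frac1q,\ 1+\frac1{q\nu}\bigr\}$ for the network outage problem;*

*(b) $(2+\epsilon)/q$ for the worst-user outage problem;*

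*(c) $1/q$ for the worst-user outage problem when every request has one VNF.*

*Proof.* By Lemma 6 and Theorem 3, Algorithm 2 deploys $y^-$ feasibly. By Lemma 6 and (1), the objective value of $y$ is at most $1+\epsilon$ times the optimum in (a), and at most $2+\epsilon$ times the optimum in (b). Lemma 1(a) now gives (b) and the first bound in (a). The second bound in (a) follows by applying Lemma 1(b) before (1).

The thresholds range from at least $q^{K+1}/2$ to at most $2D(0)$, so only polynomially many are tried. All other steps are polynomial by Lemma 5 and Theorem 3.

For (c), the optimum is one of the values $q_i^{k+1}$ with $0\le k\le K$. For each such value $\varphi$, form the least plan whose outage probabilities are all at most $\varphi$, if there is one, and apply Theorem 4. At the optimal value, this plan lies below a feasible plan, so it is feasible and is not rejected. The smallest accepted $\varphi$ is therefore at most the optimum, and the deployed plan has worst-user outage at most $\varphi/q$. □

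## 7 Evaluation of the Guarantees

We report no simulations, but the bounds can be evaluated at the parameters used in [1]. That setting has 20 VNF types with reliabilities between 0.8 and 0.9, so $q\ge0.1$. Theorem 4 deploys any feasible plan after deleting at most 20 backups in total, whatever the numbers of users and cloudlets. No user loses more than one "nine" of availability. If each type occurs in at least 100 positions, Theorem 5(a) bounds the network outage by $1.1(1+\epsilon)$ times the optimum, for every $K$.

Algorithm 1 and the procedure of Theorem 4 never read the failure probabilities. The guarantee of Theorem 4 therefore holds for the true probabilities, even if the plan was made from inaccurate estimates.

## 8 Conclusion

In the backup model of Li et al., the hardness of packing costs at most one backup per VNF type, and the budget need not be exceeded. Outage probabilities can consequently be approximated within $O(1/q)$, independently of the backup limit and the network size. Unless P = NP, this dependence on $q$ is optimal for the worst user and nearly optimal for the network.

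Three questions remain open. For longer chains, the best worst-user ratio lies between $1/q$ and $(2+\epsilon)/q$. We do not know whether the network problem has an approximation scheme when $q$ is fixed and $K$ grows. Our rounding also does not cover the requirement that backups of one position use distinct cloudlets.
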